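# Limits of Pruning for GNNs: Hop and Path Aggregations Are Independent

Claude

*Autonomous unpublished manuscript*

## Abstract

A $K$-hop or $K$-path graph neural network (GNN) with $L$ layers performs $KL$ aggregations. Their receptive fields overlap heavily, and it has been proposed that all but $L+O(K^2)$ of them can be pruned. We show that 1) one hop network is at least as expressive as another if and only if its layers can be cut into consecutive blocks, each of which linearly spans the corresponding layer of the other. Hence no hop network can save a single aggregation of a $K$-hop GNN. 2) The same criterion governs networks that mix hops, paths and walks, once all walk aggregations and path lengths up to three are regarded as free. A lossless pruning of a $K$-path GNN needs at least $(K-3)L$ aggregations, and $(K-1)L+1$ suffice. 3) All hop and path lengths together, at any depth, do not decide isomorphism of bounded-degree graphs. Our main tool is a programming theorem: the signals carried by different hop and path lengths in a simple graph can be prescribed independently.

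## 1. Introduction

Message passing GNNs are at most as expressive as the 1-dimensional Weisfeiler–Leman (WL) test (Xu et al., 2019; Morris et al., 2019). A common remedy is to aggregate separately over each distance up to $K$ (Nikolentzos et al., 2020; Feng et al., 2022; Abboud et al., 2022), or over the simple paths of each length up to $K$ (Michel et al., 2023; Graziani et al., 2024). This multiplies the number of aggregations by $K$.

Ma et al. (2025) asked how much of this work is redundant. Their pruned networks drop one length per layer until only length $K$ remains. They state that this preserves the expressive power of $K$-path GNNs (their Theorem 4.4), and they leave the general $K$-hop case open.

The underlying question is when one sequence of aggregations can replace another. Redundancy is plausible, because all hop and path matrices are functions of one adjacency matrix. A structure that is visible at length $k$ normally leaves traces at lengths $k+1,k+2,\dots$. To show that length $k$ is needed, one must cancel all of these traces at every node.

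We show that this can be done, with four consequences. (1) The comparison of any two hop networks reduces to linear algebra. Deleting, reordering, lengthening or rationally mixing hops never saves an aggregation or a layer. (2) The hop lengths $k\ge2$ and path lengths $k\ge4$ are jointly independent. (3) Both multi-aggregation prunings of Ma et al. lose expressive power, even on featureless graphs. This answers their $K$-hop question and refutes their Theorem 4.4 for $K\ge5$. (4) The optimal pruning of a $K$-path GNN is determined up to $2L+1$ aggregations.

By a separate construction, we also show that removing the bound on the length does not make these networks complete.

## 2. Preliminaries

### 2.1. Notations

Graphs are finite, simple and undirected, and their nodes carry features. A graph is *featureless* if all features are equal. Functions on nodes are column vectors, and $\mathbf 1_C$ is the indicator of a set $C$.

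Let $A$ be the adjacency matrix. The hop matrix has $O_k(u,v)=1$ if $d(u,v)=k$, and $0$ otherwise. The path matrix entry $P_k(u,v)$ counts simple paths of length $k$ from $u$ to $v$. Thus $O_0=P_0=I$ and $O_1=P_1=A$.

### 2.2. Generating Matrices

Our algebraic tool is a pair of matrices of formal power series:
$$\mathcal O(z)=\sum_{k\ge0}O_kz^k,\qquad \mathcal P(z)=\sum_{k\ge0}P_kz^k .$$
Both equal $I+O(z)$, so they are invertible over $\mathbb Z[[z]]$. We write $[z^k]$ for the coefficient of $z^k$.

### 2.3. Graph Neural Networks

As in Ma et al. (2025), aggregation and combination are taken to be injective, so a GNN is a color refinement. The initial color of a node is its feature. A layer with a set $S$ of aggregation matrices replaces a coloring $\chi$ by
$$\chi'(v)=\Big(\chi(v),\ \big((M\mathbf 1_{\chi^{-1}(c)})(v)\big)_{M\in S,\ c}\Big).$$
For $M=O_k$ or $M=P_k$, this records the multiset of colors of the $k$-hop or $k$-path neighbors. A network *distinguishes* two graphs if their multisets of final colors differ.

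## 3. Pruned Message Passing Frameworks

### 3.1. Schedules

An *aggregator* is a formal rational linear combination of the symbols $O_k$, $P_k$ and $A^k$ ($k\ge1$), where $O_1=P_1=A^1$. A *schedule* $\mathbf S=(S_1,\dots,S_r)$ is a sequence of finite sets of aggregators, one set per layer. Its *cost* is $\sum_m|S_m|$. A *hop schedule* uses only the symbols $O_k$.

We write $\mathbf S\succeq\mathbf T$ if $\mathbf S$ distinguishes every pair of graphs that $\mathbf T$ distinguishes.

The $K$-hop GNN has $S_m=\{O_1,\dots,O_K\}$. Its pruned version has $S_m=\{O_{\min(m,K)},\dots,O_K\}$. The path versions use $P_k$ in place of $O_k$.

Rational weights include all floating-point weights. Some restriction is needed here, because a single sum with rationally independent weights encodes all of its integer summands.

### 3.2. Covering

We call $P_2$, $P_3$ and all $A^k$ *elementary*. With $D$ the diagonal degree matrix, they satisfy
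$$P_2=A^2-D,\qquad P_3=AP_2-(D-I)A-\operatorname{diag}(A^3). \tag{1}$$
So they reduce to ordinary message passing once degrees and triangle counts are known.

**Definition 3.1.** The schedule $\mathbf S=(S_1,\dots,S_r)$ *covers* $\mathbf T=(T_1,\dots,T_L)$ if there are $0=m_0\le m_1\le\dots\le m_L\le r$ such that, for all $t$,
$$T_t\subseteq\operatorname{span}\big(S_{m_{t-1}+1}\cup\dots\cup S_{m_t}\big).$$
It covers $\mathbf T$ *modulo elementary symbols* if this holds after the elementary symbols are added to every span.

Covering can be decided by choosing each $m_t$ as small as possible.

## 4. Expressive Power of Pruned Frameworks

All proofs are in Appendix B.

### 4.1. Programming Hop and Path Matrices

Let $J$ be a finite set of *sites*. Consider a partition of the nodes into a neutral class $o$ and two classes $i^+,i^-$ for each site $i$. A *class function* is a function that is constant on each class. It is *even* if it has the same value on $i^+$ and $i^-$ for every $i$. The *signal* of site $i$ is $\varepsilon_i=\mathbf 1_{i^+}-\mathbf 1_{i^-}$.

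**Theorem 4.1.** *Let $K\ge4$. Let $\Sigma$ be either $\{O_1,\dots,O_K\}$ (the hop case) or $\{O_2,\dots,O_K,P_4,\dots,P_K\}$ (the mixed case). For each $M\in\Sigma$, let $B_M$ be any symmetric integer $J\times J$ matrix with zero diagonal.*

*Then there are an integer $\Lambda\ge1$ and a graph, partitioned into classes $o,i^\pm$ of equal size, such that every $M\in\Sigma$ maps even functions to even functions and*
$$M\varepsilon_i=\lambda_{M,i}\,\varepsilon_i+\Lambda\sum_{i'\ne i}B_M(i',i)\,\varepsilon_{i'} \tag{2}$$
*for some scalars $\lambda_{M,i}$. In the mixed case, the same holds with $B_M=0$ for every elementary $M$.*

Each length therefore behaves like a separate edge type between the sites, and these edge types can be chosen freely.

The proof uses the fact that $\mathcal O^{-1}$ and $\mathcal P^{-1}$ are additive when graphs are glued in a tree-like way. For each length we build a gadget that adjusts one coefficient of these inverses. We then adjust the lengths one at a time, in an order that never disturbs an earlier adjustment.

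### 4.2. Expressive Power of Hop Schedules

**Theorem 4.2.** *For hop schedules, $\mathbf S\succeq\mathbf T$ if and only if $\mathbf S$ covers $\mathbf T$.*

For example, the hops $1,2,4,\dots,2^j$ cannot replace one layer of hop $3$, at any depth. Likewise, a hop schedule that matches $L$ layers of ordinary message passing must have $L$ layers, however long its hops are.

### 4.3. Expressive Power of Path and Mixed Schedules

**Theorem 4.3.** *Let $\mathbf S$ and $\mathbf T$ be arbitrary schedules. If $\mathbf S\succeq\mathbf T$, then $\mathbf S$ covers $\mathbf T$ modulo elementary symbols. Conversely, if $\mathbf S$ covers $\mathbf T$ modulo elementary symbols, then layers of elementary symbols can be inserted into $\mathbf S$ so that $\mathbf S\succeq\mathbf T$.*

These lower bounds use node features. Ma et al. work with featureless graphs, where we lose at most two layers.

**Theorem 4.4.** *Let $L\ge3$, and compare networks on featureless graphs only.*

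1. *A hop schedule that is at least as expressive as the $L$-layer $K$-hop GNN covers the $(L-2)$-layer $K$-hop GNN.*
2. *For $K\ge4$, a schedule that is at least as expressive as the $L$-layer $K$-path GNN covers the $(L-2)$-layer $K$-path GNN modulo elementary symbols.*

For $K\ge2$, the pruned $K$-hop GNN uses $O_1$ in only one layer. So at no depth does it match four layers of the $K$-hop GNN. For $K\ge5$, the pruned $K$-path GNN uses $P_4$ in only four layers. So at no depth does it match seven layers of the $K$-path GNN.

### 4.4. Expressive Power with Unbounded Lengths

One might hope that sufficiently long paths distinguish any given pair of non-isomorphic graphs. We refute this for a stronger network. Fix $k\ge2$. In each layer of the *all-length network*, a node $v$ receives:

- the multiset of color sequences of all simple paths that start at $v$;
- the multiset of pairs $(\mathrm{wl}_k(v,u),\chi(u))$ over all nodes $u$.

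Here $\mathrm{wl}_k(v,u)$ is the stable $k$-dimensional (folklore) WL color of the pair. It determines $d(v,u)$, so one such layer includes every $O_j$ and every $P_j$.

**Theorem 4.5.** *For every $k\ge2$ there are non-isomorphic featureless graphs of maximum degree at most $25$ that the all-length network does not distinguish at any depth.*

## 5. Aggregation Complexity

**Corollary 5.1.** *The least cost of a schedule that is at least as expressive as a given $L$-layer target is as follows. In each row, at least $L$ layers are also needed.*

| Target | Schedules allowed | Least cost |
|---|---|---|
| $K$-hop | hop schedules | exactly $KL$ |
| $K$-hop, $K\ge2$ | all schedules | between $(K-1)L$ and $KL$ |
| $K$-path, $K\ge4$ | all schedules | between $(K-3)L$ and $(K-1)L+1$ |

For comparison, the pruned networks of Ma et al. have cost $L+K(K-1)/2$ when $L\ge K$. The upper bound in the last row is a valid pruning: length three can be dropped after the first layer, provided that each later layer is split in two.

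## 6. Conclusion

Overlapping receptive fields do not make multi-hop aggregations redundant. Hop schedules admit only the simulations given by linear algebra. The same is true of path schedules outside the elementary symbols.

We have not classified the trade-offs among elementary symbols, and this leaves the two gaps in Corollary 5.1. Our results are worst-case statements and our graphs are large. They do not conflict with good benchmark accuracy of pruned networks.

# Appendix

## A. Related Work

**Hop-based GNNs.** Feng et al. (2022) place $K$-hop message passing between 1-WL and 3-WL, and Abboud et al. (2022) study shortest path networks. Hop sets that vary with the layer appear in Gutteridge et al. (2023) and Ma et al. (2025). We know of no earlier criterion for comparing two hop schedules.

**Path-based and walk-based GNNs.** Michel et al. (2023) and Graziani et al. (2024) show that path aggregation goes beyond 1-WL. By Neuen (2024), no fixed WL dimension counts paths of all lengths, so Theorem 4.5 does not follow from the incompleteness of $k$-WL. Kriege (2022) compares walk labels with WL colors. Gai et al. (2025) prove a strict depth hierarchy for walk-count refinement.

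**Techniques.** For $\mathcal O$, the expansion (3) and the gluing principle are familiar from the magnitude of a graph (Leinster, 2019); see Bapat et al. (2006) for trees. For $\mathcal P$, the expansion (4) is a form of the lace expansion (Brydges and Spencer, 1985). Our contribution is to use them to prescribe the coefficients.

Theorem 4.5 adds one variable to the construction of Cai et al. (1992) and uses the pebble strategy of Dawar and Richerby (2007). Roberson (2022) proved a related incompleteness theorem for homomorphism counts from bounded-degree graphs. It does not cover simple paths, whose counts involve homomorphic images of unbounded degree.

## B. Materials of Proofs

Throughout, $\mathcal M$ stands for either $\mathcal O$ or $\mathcal P$. For a finite connected graph $c$, let $\mathcal M_c$ be its generating matrix and put $\Phi_c=\mathcal M_c^{-1}-I$. A superscript specifies the series when needed.

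### B.1. Gluing

**Lemma B.1.** *Let a locally finite graph be an edge-disjoint union of finite connected subgraphs, called pieces. Suppose that the incidence graph between nodes and pieces is a forest. Then*
$$\mathcal M^{-1}=I+\sum_c\Phi_c,$$
*where each $\Phi_c$ is padded with zeros. For $\mathcal P$, this also holds when every edge has its own variable.*

*Proof.* Fix a node $u$ and work in its component. For a piece $c$, let $g_c$ be the node of $c$ closest to $u$ in the incidence tree. The paths from $v\in c$ to $u$ are exactly the concatenations of a path from $v$ to $g_c$ inside $c$ with a path from $g_c$ to $u$. Hence
$$\mathcal M(v,u)=\mathcal M_c(v,g_c)\,\mathcal M(g_c,u).$$
Multiplying by $\mathcal M_c^{-1}-I$ shows that, for $v\in c$, the entry $(\Phi_c\mathcal M)(v,u)$ is $0$ if $v=g_c$ and $-\mathcal M(v,u)$ otherwise.

A node $v\ne u$ lies in exactly one piece with $g_c\ne v$, and $u$ lies in none. Since $\mathcal M(u,u)=1$, we get $(I+\sum_c\Phi_c)\mathcal M=I$. ∎

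A *blueprint* consists of a finite set of classes and a finite multiset of connected graphs, called gadgets. Every gadget node is assigned to a class. Define a matrix indexed by the classes:
$$Q(a,a')=I(a,a')+\sum_{\text{gadgets }c}\ \sum_{\substack{x,y\in c\\ x\text{ in class }a,\ y\text{ in class }a'}}\Phi_c(x,y).$$

**Lemma B.2.** *For every blueprint and every $K$ there is a finite simple graph, partitioned into the given classes with equal sizes, with the following properties. For $k\le K$, the matrices $O_k$ and $P_k$ act on class functions as $[z^k](Q^{\mathcal O})^{-1}$ and $[z^k](Q^{\mathcal P})^{-1}$. The degree of a node is the sum of the degrees of all gadget nodes assigned to its class.*

*Proof.* Form a bipartite multigraph on the classes and gadgets, with one edge for each gadget node. Since free groups are residually finite, it has a finite cover with a constant number of sheets and girth greater than $4K+4$.

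Take the vertices above classes as nodes. For each vertex above a gadget, place a copy of that gadget on its neighbors. The result is a simple graph with the stated degrees.

The same construction on the universal cover gives a graph with the same radius-$K$ balls, and Lemma B.1 applies to it. There each node occupies each gadget position of its class exactly once. So $I+\sum_c\Phi_c$ acts on class functions as $Q$, and its inverse acts as $Q^{-1}$. ∎

### B.2. Two Gadgets

We expand $\mathcal M^{-1}=\sum_r(I-\mathcal M)^r$. For hops this gives
$$\mathcal O^{-1}(x,y)=\sum_{x=v_0\ne v_1\ne\dots\ne v_r=y}(-1)^rz^{d(v_0,v_1)+\dots+d(v_{r-1},v_r)}. \tag{3}$$
We call these sequences *chains*, and the exponent their *length*. For paths it gives
$$\mathcal P^{-1}(x,y)=\sum_{\text{walks }\omega:\,x\to y}c(\omega)z^{|\omega|}, \tag{4}$$
where $c(\omega)$ is the sum of $(-1)^r$ over all ways to cut $\omega$ into $r$ consecutive simple paths of positive length.

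The *trace* of a walk is the subgraph formed by its edges. In (4), we may restrict the walks of positive length to those whose trace is a single edge or is 2-connected. To see this, give every edge its own variable. The monomials whose support is a subgraph $F$ can be computed in $F$ alone. Lemma B.1, applied to the blocks of $F$, shows that they cancel if $F$ has more than one block.

**The hop gadget.** Let $j\ge2$ and $p=\lfloor j/2\rfloor$. The gadget for $O_j$ has layers $V_0=\{x\},V_1,\dots,V_{j-1},V_j=\{y\}$. Consecutive layers are completely joined and inner layers have two nodes, with these exceptions:

- If $j$ is even, $V_p$ has $s\ge1$ nodes.
- If $j$ is odd, $V_p$ and $V_{p+1}$ have $N\ge1$ nodes each. They are joined by $e$ *middle edges*, which include a perfect matching.

**Lemma B.3.** *The hop gadget has the following properties.*

1. *$\Phi^{\mathcal O}(x,y)=cz^j+O(z^{j+1})$, where $c=s-1$ for even $j$ and $c=2N-1-e$ for odd $j$.*
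2. *$\Phi^{\mathcal P}(x,y)=O(z^{3j})$.*
3. *In both series, changing $s$ or the middle edges changes $\Phi(x,x)$ and $\Phi(y,y)$ by $O(z^j)$. Changing $N$ changes them by $O(z^{j-1})$. For $\mathcal O$, their coefficient of $z^{j-1}$ is an affine function of $N$.*

*Proof.* (1) A chain from $x$ to $y$ has length at least $j$. The chains of length $j$ are obtained by choosing at most one node from each inner layer. For odd $j$, nodes chosen from both $V_p$ and $V_{p+1}$ must be adjacent.

So the coefficient in (3) is minus a product. Each ordinary inner layer contributes the factor $1-2$, and there is an even number of these. The exceptional layers contribute $1-s$ or $1-2N+e$.

(2) The edges between two consecutive layers separate $x$ from $y$. A 2-connected trace contains at least two of them, and the walk crosses this cut an odd number of times. So it crosses each of the $j$ cuts at least three times.

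(3) A closed walk or chain at $x$ that meets $V_i$ has length at least $2i$. Distances between existing nodes of $V_0\cup\dots\cup V_p$ do not depend on the parameters. So the size of $V_p$ first matters at order $2p$, and the middle edges cannot matter before order $2p+2$. A closed chain of length $2p$ meets $V_p$ at most once, which gives the affine dependence. The argument at $y$ is symmetric. ∎

**The path gadget.** Let $j\ge4$. The gadget for $P_j$ consists of an edge $xy$ and a further path from $x$ to $y$ of length $j-2$, called the *arc*. The node at position $\lfloor (j-2)/2\rfloor$ on the arc is replaced by $s\ge1$ pairwise non-adjacent twins.

**Lemma B.4.** *Raising the number of twins from $1$ to $s$ has the following effects.*

1. *$\Phi^{\mathcal P}(x,y)$ changes by $-3(s-1)z^j+O(z^{j+1})$.*
2. *$\Phi^{\mathcal O}(x,y)$ changes by $O(z^{j-2})$.*
3. *In both series, $\Phi(x,x)$ and $\Phi(y,y)$ change by $O(z^{j-3})$.*

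*Proof.* Adding twins preserves the old distances. A twin has distance $\lfloor (j-2)/2\rfloor$ from $x$ and $\lceil (j-2)/2\rceil$ from $y$. Every new chain or walk meets a twin, which proves (2) and (3).

For (1), consider a 2-connected trace containing $x$, $y$ and a twin. If it has two or more twins, then either it has at least $j+1$ edges, or $j=4$ and it is a 4-cycle. In both cases a walk from $x$ to $y$ with this trace has length greater than $j$.

If it has one twin, it is a cycle of length $j-1$. By parity of degrees, a walk from $x$ to $y$ of length at most $j$ that covers this cycle uses $xy$ twice and every other edge once. There are three such walks, as the arc comes first, second or third.

In each of them exactly $x$ and $y$ are repeated. Let $Z_x$ and $Z_y$ be the sets of times strictly between the two visits to $x$ and to $y$. Each is a proper subset of $Z=\{1,\dots,j-1\}$, and their union is $Z$. A set $C\subseteq Z$ of cut times is admissible exactly when it meets both. Inclusion–exclusion gives $\sum_{C\text{ admissible}}(-1)^{|C|}=1$. Since $C$ creates $|C|+1$ pieces, $c(\omega)=-1$. So each twin contributes $-3z^j$. ∎

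### B.3. Proof of Theorem 4.1

**Links.** Take a gadget with terminals $x,y$, two sites $i\ne i'$ and a sign $\sigma$. The corresponding *link* consists of two copies of the gadget, indexed by $\tau=\pm$. In copy $\tau$, we assign $x$ to $i^\tau$, assign $y$ to $i'^{\,\sigma\tau}$, and assign all other nodes to $o$.

Our blueprint will be invariant under exchanging all $i^+$ with $i^-$. So $Q$ preserves both the even functions and the span of the signals. Let $U$ be its matrix on the signals, and let $R=U^{-1}$. A link adds $\sigma\Phi(x,y)$ to $U(i,i')=U(i',i)$. It also adds $\Phi(x,x)$ and $\Phi(y,y)$ to the two diagonal entries.

By Lemma B.2, it suffices to make the off-diagonal parts of $[z^k]R^{\mathcal O}$ and $[z^k]R^{\mathcal P}$ equal to $\Lambda B_{O_k}$ and $\Lambda B_{P_k}$ for the required symbols.

**Initial blueprint.** List the symbols as $M_1,\dots,M_h$ in the following order:

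- hop case: $O_1,O_2,\dots,O_K$;
- mixed case: $P_4,O_2,P_5,O_3,\dots,P_{K+2},O_K$, with $B_{P_{K+1}}=B_{P_{K+2}}=0$.

Put $\mu=(|J|+2)^2$, $\mu_n=3^{h-n}\mu$ and $\Lambda=\mu_0$. For every $M_n\ne O_1$ and every pair of sites, install $\mu_n$ positive and $\mu_n$ negative links of the gadget for $M_n$, with $s=1$ or $N=1$.

Also number the sites $1,\dots,|J|$. Join each class of the $a$-th site to $o$ by $a$ single-edge gadgets. These *tag edges* are needed only in Section B.5. At this point $U$ is diagonal.

**Three facts.** Step $n$ will change only the links for $M_n$. It treats the $\mu_n$ links with the same pair and sign alike.

(a) The off-diagonal entries of $U$, and hence of $R$, are always $O(z^\kappa)$. In the hop case $\kappa=1$. In the mixed case $\kappa=2$ for $\mathcal O$ and $\kappa=4$ for $\mathcal P$. This follows from Lemmas B.3 and B.4, since there are equally many positive and negative links.

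(b) Before step $n$, all off-diagonal coefficients of $U$ are divisible by $\mu_{n-1}=3\mu_n$. So $U$ is diagonal modulo $3\mu_n$, and therefore so is $R$. The errors to be corrected in step $n$ are thus multiples of $3\mu_n$.

(c) Suppose that $U$ changes by a matrix $\Delta$ whose off-diagonal entries are $O(z^\alpha)$ and whose diagonal entries are $O(z^\gamma)$. The new inverse satisfies $R'-R=-R\Delta R'$. By (a), for $i\ne i'$,
$$(R'-R)(i,i')=-\Delta(i,i')+O(z^{\alpha+1})+O(z^{\gamma+\kappa}). \tag{5}$$

We now show that step $n$ can correct $M_n$ on all pairs of sites without disturbing $M_1,\dots,M_{n-1}$.

**Case $M_n=O_1$.** This is the first step of the hop case. Add $\Lambda|B_{O_1}(i,i')|$ single-edge links with the sign of $B_{O_1}(i,i')$. An edge has $\Phi(x,y)=-z+O(z^3)$, so this gives the required coefficient.

**Case $M_n=O_j$ with $j$ even.** For each pair of sites, raise $s$ in either the positive or the negative links. By Lemma B.3, equation (5) applies to $\mathcal O$ with $\alpha=\gamma=j$. The off-diagonal coefficients below order $j$ stay fixed. Each one at order $j$ changes by any multiple of $\mu_n$ that we choose. By (b), this corrects $O_j$.

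**Case $M_n=O_j$ with $j\ge3$ odd.** First raise $N$ to a common large value in all links for $O_j$, with all $N^2$ middle edges present. The two signs still cancel, so $\Delta$ is diagonal and (b) remains valid.

By Lemma B.3, $\Delta=O(z^{j-1})$, and its coefficient at that order has size $O(N)$. The identity $R'-R=-R\Delta R'$ then shows that the off-diagonal coefficients of $R^{\mathcal O}$ below order $j$ stay fixed. Those at order $j$ change by $O(N)$, because $[z^1]R'=[z^1]R$ does not depend on $N$.

Next, for each pair of sites, delete middle edges in either the positive or the negative links. Now (5) applies with $\alpha=\gamma=j$. Each off-diagonal coefficient of order $j$ can be changed by $\mu_n a$, for any integer $a$ with $|a|\le N^2-N$. The errors are $O(N)$, so for large $N$ this corrects $O_j$.

In the mixed case, each change made for $O_j$, of either parity, has $\alpha\ge3j$ and $\gamma+\kappa\ge j+3$ in the series $\mathcal P$. So the earlier symbols $P_4,\dots,P_{j+2}$ are undisturbed.

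**Case $M_n=P_j$.** For each pair of sites, raise $s$ in either the positive or the negative links. By Lemma B.4, equation (5) applies to $\mathcal P$ with $\alpha=j$ and $\gamma+\kappa=j+1$. Lower off-diagonal coefficients stay fixed. Each one at order $j$ changes by any multiple of $3\mu_n$ that we choose. By (b), this corrects $P_j$.

In the series $\mathcal O$ we have $\alpha=j-2$ and $\gamma+\kappa=j-1$. So the earlier symbols $O_2,\dots,O_{j-3}$ are undisturbed.

After step $h$, Lemma B.2 gives the required graph. In the mixed case, (a) shows that $A$, $P_2$ and $P_3$ act diagonally on the signals. Hence so does every $A^k$. ∎

### B.4. Proofs of Theorems 4.2 and 4.3

**Sufficiency.** Suppose that $\mathbf S$ covers $\mathbf T$. We show by induction that the $\mathbf S$-color after layer $m_t$ determines the $\mathbf T$-color after layer $t$, by a rule independent of the graph.

Let $C$ be a color class of $\mathbf T$ after layer $t-1$. Throughout the $t$-th block, $C$ is a union of color classes of $\mathbf S$. So that block computes $M\mathbf 1_C$ for each of its aggregators $M$. By linearity it computes $M\mathbf 1_C$ for every $M\in T_t$.

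If $\mathbf S$ covers $\mathbf T$ modulo elementary symbols, insert before each block a layer with all elementary symbols that occur in $\mathbf S$ or $\mathbf T$. The new schedule covers $\mathbf T$.

**Necessity: choosing the program.** We use the hop case of Theorem 4.1 for Theorem 4.2 and the mixed case for Theorem 4.3. In the mixed case, all spans are taken modulo elementary symbols.

Suppose that $\mathbf S=(S_1,\dots,S_r)$ does not cover $\mathbf T$. Deleting layers only weakens $\mathbf T$, so delete those with zero span. Choose $m_1<m_2<\cdots$ greedily, and truncate $\mathbf T$ at the first layer $L$ for which the choice fails. Put $m_L=r+1$.

For every $t\le L$, the layers $S_m$ with $m_{t-1}<m<m_t$ do not span $T_t$. So there are an aggregator $w_t\in T_t$ and a rational linear functional $b_t$ such that $b_t(w_t)\ne0$ and $b_t$ vanishes on these layers. In the mixed case it also vanishes on elementary symbols.

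Take $K\ge4$ at least as large as every length in $\mathbf S$ and $\mathbf T$. Scale each $b_t$ to be integral on $\Sigma$. Let $J=\{-L,\dots,L\}$, and put
$$B_M(L-t+1,\,L-t)=B_M(t-1-L,\,t-L)=b_t(M)\qquad(1\le t\le L).$$
Complete $B_M$ symmetrically, with all other entries zero. Apply Theorem 4.1.

For $\eta=\pm$ and $0\le t<L$, define a reference coloring by $\rho_t^\eta(o)=o$ and
$$\rho_t^\eta(i^\tau)=\begin{cases}(i,\tau)&\text{if } i\le t-L,\\ (i,\eta\tau)&\text{if } i\ge L-t,\\ i&\text{otherwise.}\end{cases}$$
Let $G_\eta$ be the programmed graph with features $\rho_0^\eta$. The two graphs differ only in the sign at the right end.

**$\mathbf T$ distinguishes $G_+$ and $G_-$.** Call a function *known* if it is computed from the current colors by the same rule in both graphs. Initially the site indicators, $\varepsilon_{-L}$ and $\eta\varepsilon_L$ are known.

By (2), the restriction of $w_t\varepsilon_{t-1-L}$ to site $t-L$ is $\Lambda b_t(w_t)\varepsilon_{t-L}$. The same holds on the right. So $\varepsilon_{t-L}$ and $\eta\varepsilon_{L-t}$ are known after layer $t$. After layer $L$, the product $\varepsilon_0\cdot\eta\varepsilon_0$ is known. Its sum over all nodes has sign $\eta$.

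**$\mathbf S$ does not distinguish them.** Call a pair of functions $(\phi_+,\phi_-)$ *$t$-matched* if $\phi_\eta=\psi\circ\rho_t^\eta$ for one function $\psi$. The real $t$-matched pairs are spanned by the even functions, by $\varepsilon_i$ for $i\le t-L$, and by $\eta\varepsilon_i$ for $i\ge L-t$. Equation (2) gives two rules for an aggregator $M$:

- If $b_{t+1}(M)=0$, then $M$ preserves $t$-matched pairs.
- If $t+1<L$, then $M$ maps $t$-matched pairs to $(t+1)$-matched pairs.

The initial colorings are $0$-matched. Apply the rules to the indicators of the colors. By induction, the colorings after layer $m$ are $t$-matched whenever $m_t\le m<m_{t+1}$.

Since $r<m_L$, the final colorings are $(L-1)$-matched. All classes have the same size, so the two color multisets are equal. ∎

### B.5. Proof of Theorem 4.4

Let $\mathbf T$ be the $L$-layer target, and suppose that $\mathbf S$ does not cover its $(L-2)$-layer version in the stated sense. The greedy procedure of Section B.4 gives at most $L-2$ pairs $(w_t,b_t)$. Index them by $t=2,\dots,\ell$, so that $2\le\ell\le L-1$.

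Put $w_1=O_1$ in the hop case and $w_1=P_4$ in the mixed case. Let $b_1$ extract the coefficient of $w_1$. Build the blueprint of Section B.3 for $b_1,\dots,b_\ell$, with the sites $-\ell,\dots,\ell$ numbered from left to right. All series below are truncated after the largest programmed length.

**Replacing features by degrees.** For $\eta=\pm$, add $|J|$ single-edge gadgets between $o$ and each of the classes $(-\ell)^+$ and $\ell^{\,\eta}$. Let $G_\eta$ be the featureless graph given by Lemma B.2. By taking disjoint copies, we make the class sizes equal in the two graphs.

Modulo $\mu$, only the tag edges and the new edges contribute to the degrees. The residue is:

- $a$ on an unmodified class of the $a$-th site;
- $|J|+1$ and $2|J|$ on the two modified end classes;
- $|J|(|J|+3)$ on $o$.

These residues are distinct and less than $\mu$. So the degree determines $\rho_0^\eta$, and the first layer of $\mathbf T$ recovers the features.

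**Effect of the new edges.** They replace $Q$ by $Q+\Delta_\eta$. Here $\Delta_\eta=O(z)$ is supported on the three classes $(-\ell)^+,\ell^{\,\eta},o$, and on them it is the same $3\times3$ matrix for both signs. We have
$$(Q+\Delta_\eta)^{-1}=Q^{-1}+\sum_{n\ge1}(-Q^{-1}\Delta_\eta)^nQ^{-1}. \tag{6}$$

Let $\phi$ be a $t$-matched pair with $t<\ell$. The values of $Q^{-1}\phi_\eta$ on those three classes do not depend on $\eta$. Applying $\Delta_\eta$ therefore gives a $0$-matched pair, and applying $Q^{-1}$ again gives a $1$-matched pair. Repeating this shows that the sum in (6), applied to $\phi$, is $1$-matched.

Hence the two rules of Section B.4 remain valid for $t\ge1$. For $A^k$ in the mixed case, apply the first rule for $A$ repeatedly. The constant coloring is $1$-matched, so the same induction shows that $\mathbf S$ does not distinguish the graphs.

**$\mathbf T$ still distinguishes them.** In its layer $t+1$, apply $w_t$ to the known signals as before. The correction from (6) is $1$-matched. For $t\ge2$ it is therefore constant on each receiving site $\pm(\ell-t)$, with the same value in both graphs.

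For $t=1$, let $k$ be the length of $w_1$. The correction reaches the signals at $\pm(\ell-1)$ only through the programmed entry $\Lambda z^k$, multiplied by a factor $O(z)$. So at order $k$ it is again constant on these sites.

Subtracting these constants, $\mathbf T$ knows $\varepsilon_0$ and $\eta\varepsilon_0$ after $\ell+1\le L$ layers. It therefore distinguishes $G_+$ and $G_-$. ∎

### B.6. Proof of Theorem 4.5

**Construction.** Take a 2-connected cubic graph $Y$ with at least six nodes and treewidth at least $k+1$. Mark six of its nodes. The *variables* are the edges of $Y$ and one extra symbol $*$. For a node $q$, let $X(q)$ consist of its incident edges, together with $*$ if $q$ is marked.

For $\tau:V(Y)\to\mathbb F_2$, the graph $G_\tau$ has the following *fibers*:

- for each variable $x$, the two nodes $(x,0)$ and $(x,1)$;
- for each $q\in V(Y)$, the nodes $(q,\alpha)$ with $\alpha\in\mathbb F_2^{X(q)}$ and $\sum_x\alpha(x)=\tau(q)$.

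Join $(q,\alpha)$ to $(x,\alpha(x))$ for every $x\in X(q)$. For now, label each node by its fiber.

Flipping the values of a set $W$ of variables is an isomorphism $G_\tau\to G_{\tau+\partial W}$, where $\partial W(q)=|W\cap X(q)|\bmod 2$. Since $Y$ is connected, all $G_\tau$ with $\sum_q\tau(q)=1$ are isomorphic. Let $H$ be one of them, and let $G=G_0$.

In $G$ we can choose one node per fiber so that all incidences $x\in X(q)$ become edges. In $H$ we cannot: every variable occurs in two or six constraints, so summing the constraints would give $0=1$. Thus $G\not\cong H$.

**Transitivity.** Let $W\subseteq X(q)$ have even size. Then $\partial W$ has even weight and vanishes at $q$. Since $Y-q$ is connected, $\partial W$ is cancelled by a set of edges of $Y-q$. So the flip of $W$ extends to an automorphism. Hence the automorphisms of either graph are transitive on each fiber.

**Paths.** Let $\omega$ be the sequence of fibers of a simple path in either graph. The fiber of $*$ has two nodes, so it occurs at most twice in $\omega$. Therefore some marked node $q$ is never next to $*$ in $\omega$.

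Represent $H$ as $G_{\mathbf 1_{\{q\}}}$. Toggling $\alpha(*)$ in the fiber of $q$ is a fiber-preserving bijection $G\to H$. It preserves adjacency and non-adjacency except between the fibers of $q$ and $*$. So $G$ and $H$ have equally many simple paths with fiber sequence $\omega$. By transitivity, the number of these that start at a given node of the first fiber is also the same.

**Pairs.** We use two known facts. Graphs are $k$-WL equivalent if Duplicator wins the bijective $(k+1)$-pebble game (Cai et al., 1992; Hella, 1996). A robber escapes $k+1$ cops on a graph of treewidth at least $k+1$ (Seymour and Thomas, 1993).

A pebble in the fiber of $q$ places a cop on $q$. A pebble in the fiber of an edge places a cop on one fixed end of that edge. A pebble in the fiber of $*$ places no cop.

When the robber is at $q$, Duplicator maintains a flip isomorphism $G_{\mathbf 1_{\{q\}}}\to H$ that matches the pebbles. This gives a partial isomorphism from $G$, because $G$ and $G_{\mathbf 1_{\{q\}}}$ coincide outside the fiber of $q$.

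She defines her next bijection one fiber at a time. She lets the robber answer the corresponding cop move, flips the edges of his route, and uses the resulting isomorphism on that fiber. The route avoids the standing cops, so no pebbled node moves. Hence the labeled graphs are $k$-WL equivalent.

By transitivity, the number of nodes $u$ in a given fiber with a given value of $\mathrm{wl}_k(v,u)$ depends only on the fiber of $v$. It is the same in both graphs.

**Conclusion.** By induction on the layers, each color of the all-length network is the same function of the fiber in $G$ and in $H$. Corresponding fibers have equal sizes, so the graphs are not distinguished.

To remove the labels, attach a pendant path of length $a$ to every node of the $a$-th fiber. Any isomorphism must then preserve the fibers. Regard the pendant nodes at a given depth above a given fiber as a new fiber. All maps above extend along the pendant paths, so the argument is unchanged. The largest degree is $6\cdot4+1=25$, attained in the fiber of $*$. ∎

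### B.7. Proof of Corollary 5.1

By Theorems 4.2 and 4.3, the schedule contains $L$ disjoint blocks. In the three rows, each block spans a space of dimension at least $K$, $K-1$ and $K-3$, respectively. This gives the lower bounds on cost and depth. The upper bound $KL$ is the target itself.

For the last upper bound, we first verify (1). The entry $(AP_2)(v,u)$ counts walks $v,v',v'',u$ whose last three nodes are distinct. Such a walk fails to be a path exactly when $v''=v$ or $u=v$. These disjoint cases are counted by $(D-I)A$ and $\operatorname{diag}(A^3)$.

Keep the first layer of the $K$-path GNN. Replace every later layer by the two layers
$$\{P_2,P_4,\dots,P_K\},\qquad\{P_1\}.$$
For any function $\phi$ known before them, these layers compute $P_k\phi$ for all $k\le K$ with $k\ne3$. They also compute $AP_2\phi$.

The first layer has already computed the degrees and $P_3\mathbf 1$. So (1) applied to $\mathbf 1$ yields $\operatorname{diag}(A^3)$, and (1) applied to $\phi$ then yields $P_3\phi$. The new schedule is therefore at least as expressive as the $K$-path GNN. Its cost is $K+(K-1)(L-1)=(K-1)L+1$. ∎
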